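# THE FRÉCHET FORM OF ALEXANDROV'S THEOREM FAILS IN A 2-SMOOTH SPACE WITHOUT $\ell_2$

Claude

*Autonomous unpublished manuscript*

For each $2<p<\infty$ we construct a separable Banach space $X$ with an equivalent 2-smooth norm such that every infinite-dimensional closed subspace of $X$ contains $\ell_p$, and yet some continuous convex function on $X$ has a second-order Fréchet expansion at no point. All bounded operators from $X$ to $X^*$ are compact. Hence the recent Alexandrov theorem for $\ell_p$ does not extend to all 2-smooth spaces without $\ell_2$. We also describe what this means for second-order optimality conditions with ℓ–stable data.

*Keywords:* ℓ–stable function, second-order optimality conditions, Alexandrov theorem, martingale type, James tree space

*Classification:* 46G05, 46B20, 49J50, 49K27

## 1. INTRODUCTION

Second-order optimality conditions are usually verified one direction at a time, whereas optimality concerns all directions at once. For background on this difference, and on smoothness in Banach spaces, see the monographs [9, 17].

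Consider the problem
$$\min F(x),\qquad\text{subject to } g(x)\in-K, \tag{1}$$
where $F\colon X\to Y$, $g\colon X\to Z$, and the real Banach spaces $Y,Z$ are ordered by closed convex pointed cones $C,K$ with nonempty interior. M. Dvorská and K. Pastor [10, Theorem 3.5] proved a second-order multiplier rule for (1) with continuous ℓ–stable data. It uses the set $D_2F(x;u)$ of cluster points of
$$2t^{-2}\big(F(x+tv)-F(x)-tF'(x)u\big),\qquad t\downarrow0,\ v\to u .$$
We ask whether such directional derivatives give the true second-order behaviour at least at some point, even for one scalar convex function.

A real function $f$ has a *second-order Gâteaux expansion* at $x$ if there are $x^*\in X^*$ and a bounded symmetric operator $B\colon X\to X^*$ such that
$$f(x+h)=f(x)+\langle x^*,h\rangle+\tfrac12\langle Bh,h\rangle+o(\|h\|^2) \tag{2}$$
as $h\to0$ along every line. The expansion is *Fréchet* if (2) holds as $\|h\|\to0$. A norm is *2-smooth* if, for some $L>0$,
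$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+L\|h\|^2,\qquad\forall x,h\in X. \tag{3}$$

By Alexandrov's theorem, a convex function on $\mathbb R^n$ satisfies (2) almost everywhere. The infinite-dimensional problem was studied in [5, 8, 11], and Z. Wang recently obtained the following result.

**Theorem 1.1.** (Wang [20, Theorems 1.1 and 1.4]) Let $X$ be a separable Banach space.

(i) Every continuous convex function on an open convex subset of $X$ has second-order Gâteaux expansions on a dense subset of its domain if and only if $X$ has an equivalent 2-smooth norm.

(ii) If $X=\ell_p$, $2<p<\infty$, then every such function has second-order Fréchet expansions on a dense subset of its domain.

Two conditions are necessary for the conclusion of (ii) in a separable space $X$. By (i), $X$ must have an equivalent 2-smooth norm. Further, $X$ must not contain $\ell_2$. Indeed, the conclusion fails in $\ell_2$ [8, Proposition 4.4], and a copy of $\ell_2$ in a 2-smooth space is complemented by Maurey's theorem [1, Section 7.4].

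It is natural to ask whether these two conditions are sufficient. They imply that all operators $X\to X^*$ are compact, and this compactness is the key to the passage from (i) to (ii).

We show that they are not sufficient. Theorems 4.4 and 4.5 give, for each $2<p<\infty$, a separable space with an equivalent 2-smooth norm, saturated with copies of $\ell_p$, and a continuous convex function on it which cannot be touched from above by any twice Fréchet differentiable function.

This is a second-order counterpart of the James tree space [13, 14]. That space does not contain $\ell_1$, but it carries a nowhere Fréchet differentiable continuous convex function. The new difficulty is to obtain the exact exponent 2 in (3). It is resolved by a martingale inequality on trees, Lemma 3.4.

## 2. ℓ–STABILITY

The notion of ℓ–stability is due to D. Bednařík and K. Pastor [3]; for infinite dimension see [4, 10]. Put $f^\ell(y;u)=\liminf_{t\downarrow0}(f(y+tu)-f(y))/t$. A real function $f$ is *ℓ–stable at* $x$ if, for some $L>0$,
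$$|f^\ell(y;u)-f^\ell(x;u)|\le L\|y-x\|$$
for all $y$ near $x$ and all unit vectors $u$.

The next observation connects this notion with Theorem 1.1. The first half of its proof is known, see [5].

**Lemma 2.1.** If a continuous convex function $f$ on a Banach space has a second-order Gâteaux expansion at $x$, then $f$ is ℓ–stable at $x$.

P r o o f. The function $R(h)=f(x+h)-f(x)-\langle x^*,h\rangle$ is convex and nonnegative. The closed convex symmetric sets $\{h: R(th)\le nt^2 \text{ for } |t|\le1/n\}$ cover the space. By Baire's theorem, one of them is a neighbourhood of $0$. Hence $R(h)\le L\|h\|^2$ near $0$.

For small $z\ne0$ and $\|u\|=1$, convexity gives
$$R^\ell(z;u)\le\frac{R(z+\|z\|u)-R(z)}{\|z\|}\le4L\|z\|,\qquad R^\ell(z;u)\ge-R^\ell(z;-u)\ge-4L\|z\|.$$
Finally, $R^\ell(z;u)=f^\ell(x+z;u)-f^\ell(x;u)$. □

## 3. SEGMENTS OF A TREE

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$.

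Let $V$ be the set of finite sequences of pairs $(i,j)\in\mathbb N^2$. Join each $v\in V$ to its extension by the term $(i,j)$ with an edge of length $1/j$. The union of the edges is a metric tree $T$, rooted at the empty sequence $o$. For every $j$, infinitely many edges of length $1/j$ leave each vertex.

For $u,w\in T$ we write $u\le w$ if $u$ lies on the arc from $o$ to $w$. The length of this arc is $|w|$, and $u\wedge w$ is the greatest common predecessor of $u$ and $w$. A *segment* is a set $(u,v]=\{w:u<w\le v\}$, where $u<v$. Its indicator satisfies
$$\mathbf 1_{(u,v]}(w)=\mathbf 1_{\{w\le v\}}-\mathbf 1_{\{w\le u\}}. \tag{4}$$

Let $\lambda$ be the length measure on $T$, and let $H=L_2(T,\lambda)$. Denote by $\Sigma_m$ the set of linear combinations of at most $m$ indicators of segments, with $\Sigma_0=\{0\}$. Then $\Sigma_m+\Sigma_n\subset\Sigma_{m+n}$, and $\bigcup_m\Sigma_m$ is dense in the separable Hilbert space $H$.

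**Lemma 3.1.** Let $\rho$ be a finitely supported positive measure on $T$, let $\kappa>0$, and put $\hat\rho(w)=\rho\{z:z\ge w\}$. Then $\{w\neq o:\hat\rho(w)\ge\kappa\}$ is a disjoint union of at most $(\rho(T)/\kappa)^2$ segments, on each of which $\hat\rho$ oscillates by less than $\kappa$.

P r o o f. For integers $1\le i\le\rho(T)/\kappa$, put $U_i=\{w\ne o:i\kappa\le\hat\rho(w)<(i+1)\kappa\}$.

Incomparable points have disjoint sets of successors. A common predecessor of two incomparable points of $U_i$ therefore has $\hat\rho\ge2i\kappa$ and lies outside $U_i$. It follows that comparability is an equivalence relation on $U_i$, with at most $\rho(T)/\kappa$ classes.

In a given class, take a point $w$ with the least value of $\hat\rho$. The greatest common predecessor $v$ of the atoms $z\ge w$ of $\rho$ is the largest point of the class. On $(o,v]$ the function $\hat\rho$ is a nonincreasing left-continuous step function. Hence the class is a segment. □

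Apply the lemma with $\kappa=1$ to the counting measure of the endpoints of $m$ segments. By (4), their indicators are constant on each resulting segment and vanish elsewhere. Thus
$$\text{each } y\in\Sigma_m \text{ is a sum of } 4m^2 \text{ disjointly supported elements of }\Sigma_1. \tag{5}$$

For a function $y$ of a real variable, put
$$A_ry(w)=\frac1r\int_{w-r}^wy(s)\,ds,\qquad \Gamma_r=A_r-A_{2r}.$$
The next lemma is a form of the classical identity $B^1_{2,2}=W^1_2$. We include a proof by a one-sided reproducing formula, cf. [18].

**Lemma 3.2.** If $y\in L_2(a,b)$ has mean value $\bar y$, then
$$\int_a^b|y-\bar y|^2\lesssim\int_a^b\int_0^{(w-a)/2}|\Gamma_ry(w)|^2\,\frac{dr}r\,dw .$$

P r o o f. By scaling, let $(a,b)=(0,1)$. Denote the right-hand side by $I(y)^2$, extend $y$ by zero, and put $\mathcal Vy(w)=\int_0^wy$.

For $P(s)=3s^2-2s^3$ we have $P(A_r)-P(A_{2r})=W_r\Gamma_r$, where
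$$W_r=3(A_r+A_{2r})-2(A_r^2+A_rA_{2r}+A_{2r}^2).$$
The convolution kernel of $W_r$ is supported in $[0,4r]$, and its Fourier transform is $O(\min\{r|\xi|,(r|\xi|)^{-1}\})$. For $R\in[1/16,1/8]$ and $r_i=2^{-i}R$,
$$y=P(A_R)y+\sum_{i\ge1}W_{r_i}\Gamma_{r_i}y .$$

On $(1/2,1)$ we may replace $\Gamma_{r_i}y$ by its restriction $g_i$ to $(2r_i,1)$. The Plancherel theorem and the Cauchy–Schwarz inequality then give
$$\int_{1/2}^1y^2\lesssim\|\mathcal Vy\|_\infty^2+\sum_i\|g_i\|_2^2 .$$
Integrate this with respect to $dR/R$. Since $2\Gamma_ry$ is the difference of the means over two adjacent intervals, $I$ is invariant under the reflection of $(0,1)$. So the other half of the interval is treated in the same way, and
$$\|y\|_2\lesssim I(y)+\|\mathcal Vy\|_\infty. \tag{6}$$

If the lemma were false, there would be $y_n$ of mean zero with $\|y_n\|_2=1$, $I(y_n)\to0$ and $y_n\to y$ weakly. By Fatou's lemma $I(y)=0$. Thus the continuous function $\mathcal Vy$ has zero second differences, so $y$ is constant, and hence $y=0$. Then $\mathcal Vy_n\to0$ uniformly, contrary to (6). □

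For $w\in T$ and $2r\le|w|$, we define $\Gamma_ry(w)$ by identifying $(o,w]$ with $(0,|w|]$. For $y=\mathbf 1_{\{\cdot\le v\}}$ we get $A_ry(w)=(1-d/r)_+$, where $d=|w|-|w\wedge v|$. This is nondecreasing in $r$ with values in $[0,1]$, so $\int|\Gamma_ry(w)|\,dr/r\le\log2$. Consequently, for every segment $S$,
$$|\Gamma_r\mathbf 1_S(w)|\le1,\qquad\int_0^{|w|/2}|\Gamma_r\mathbf 1_S(w)|\,\frac{dr}r\le2. \tag{7}$$

From now on, $\Omega=\{-1,1\}^N$ carries the uniform probability, and $N$ is arbitrary. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the first $k$ coordinates, and $\Delta_k=\mathbb E_k-\mathbb E_{k-1}$. Note that $\mathbb E_k\zeta\le2\mathbb E_{k-1}\zeta$ for $\zeta\ge0$. We need a discrete form of the usual estimate of local time.

**Lemma 3.3.** Let $\zeta\colon\Omega\to\mathbb R$, let $a>0$, and let $\tau$ be a stopping time, possibly infinite. Then
$$\mathbb E\sum_{\tau<k\le N}(\Delta_k\zeta)^2\,\mathbf 1_{\{|\mathbb E_{k-1}\zeta|\le a,\ |\mathbb E_k\zeta|\le a\}}\le2a\,\mathbb E\big(|\zeta|\mathbf 1_{\{\tau\le N\}}\big).$$

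P r o o f. Put $\varphi(s)=s^2$ for $|s|\le a$ and $\varphi(s)=2a|s|-a^2$ otherwise. By convexity,
$$\varphi(\mathbb E_k\zeta)-\varphi(\mathbb E_{k-1}\zeta)-\varphi'(\mathbb E_{k-1}\zeta)\Delta_k\zeta\ge0,$$
and this expression equals $(\Delta_k\zeta)^2$ on the indicated event. Sum over $k>\tau$, take expectations, and use $0\le\varphi(s)\le2a|s|$. □

Now we prove the main estimate. A conditional expectation of a random step function may have arbitrarily many steps. Nevertheless, the martingale differences are close, in total, to functions with a bounded number of steps.

**Lemma 3.4.** Let $m\ge2$ and $M\colon\Omega\to\Sigma_m$. There are maps $y_k\colon\Omega\to\Sigma_{16m^{38}}$ such that
$$\mathbb E\sum_{k=1}^N\|\Delta_kM-y_k\|_H^2\lesssim\frac1m\,\mathbb E\|M\|_H^2 .$$

P r o o f. Put $\delta=m^{-6}$ and $\kappa=\delta^3$. It suffices to find, for $M\colon\Omega\to\Sigma_1$, maps $y_k\colon\Omega\to\Sigma_{4/\kappa^2}$ with
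$$\mathbb E\sum_k\|\Delta_kM-y_k\|_H^2\lesssim\sqrt\delta\;\mathbb E\|M\|_H^2. \tag{8}$$
Indeed, we can then apply (8) to the $4m^2$ orthogonal pieces in (5) and add the approximations. This uses $16m^{38}$ segments, and the Cauchy–Schwarz inequality gives the factor $4m^2\sqrt\delta=4/m$.

So let $M=c\mathbf 1_S$, where $c$ and $S$ are random. For $j\in\mathbb Z$, put
$$\Omega_j=\{2^{j-1}<|c|\le2^j\},\qquad M_j=2^{-j}M\mathbf 1_{\Omega_j}.$$
Let $S_j=S$ on $\Omega_j$ and $S_j=\emptyset$ elsewhere, and put $s_j=\mathbb E\lambda(S_j)$ and $e_j=4^js_j$. Then
$$M=\sum_j2^jM_j,\qquad|M_j|\le\mathbf 1_{S_j},\qquad\sum_je_j\le4\,\mathbb E\|M\|_H^2 .$$

*Step 1: the approximation.* Fix $k$ and the first $k-1$ coordinates. Let $\rho_j$ be the conditional expectation of the counting measure of the endpoints of $S_j$. Since $\sum_j\rho_j(T)\le2$, Lemma 3.1 gives families $\mathcal J_j$ of disjoint segments, with at most $4/\kappa^2$ segments in all. By (4),
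$$\mathbb P_{k-1}(\mathbf 1_{S_j}\text{ is not constant on }J)<\kappa,\qquad\forall J\in\mathcal J_j. \tag{9}$$

Call $J\in\mathcal J_j$ *heavy* if $\mathbb P_{k-1}(w\in S_j)\ge\delta$ for all $w\in J$, and let $G_{j,k}$ be the union of the heavy segments of $\mathcal J_j$. Then
$$\mathbb P_{k-1}(w\in S_j)\le2\delta,\qquad\forall w\notin G_{j,k}. \tag{10}$$
On the other segments of $\mathcal J_j$ this follows from (9). Outside all the segments it follows from $\mathbb P_{k-1}(w\in S_j)\le\hat\rho_j(w)<\kappa$ for $w\ne o$.

Let $y_{j,k}$ equal the mean value of $\Delta_kM_j$ on each heavy segment of $\mathcal J_j$, and let it vanish off $G_{j,k}$. Put $y_k=\sum_j2^jy_{j,k}$. Write
$$\Delta_kM_j-y_{j,k}=a_{j,k}+b_{j,k},$$
where $a_{j,k}$ vanishes on $G_{j,k}$ and $b_{j,k}$ vanishes off $G_{j,k}$.

*Step 2: the error outside the heavy segments.* Consider $\alpha_j=(\sum_ka_{j,k}^2)^{1/2}$ as a function on $\Omega\times T$. Where $a_{j,k}(w)\ne0$, both $|\mathbb E_{k-1}M_j(w)|$ and $|\mathbb E_kM_j(w)|$ are at most $4\delta$, by (10). So Lemma 3.3 with $\tau=0$ gives
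$$\|\alpha_j\|_2^2\le8\delta s_j .$$

For $1<\beta<\infty$, the square function inequality [6] says that $\|(\sum_k(\Delta_k\zeta)^2)^{1/2}\|_\beta\le c_\beta\|\zeta\|_\beta$. Applied to $\zeta=M_j(w)$ for each $w$, it gives
$$\|\alpha_j\|_3\lesssim s_j^{1/3},\qquad\|\alpha_j\|_{3/2}\lesssim s_j^{2/3}.$$

For $i\le j$, Hölder's inequality now yields the two bounds
$$2^{i+j}\!\int\alpha_i\alpha_j\le8\delta(e_ie_j)^{1/2},\qquad2^{i+j}\!\int\alpha_i\alpha_j\lesssim2^{(i-j)/3}e_i^{1/3}e_j^{2/3}.$$
Their geometric mean is $\lesssim\sqrt\delta\,2^{(i-j)/6}(e_i+e_j)$. Hence, by Minkowski's inequality,
$$\mathbb E\sum_k\Big\|\sum_j2^ja_{j,k}\Big\|_H^2\le\Big\|\sum_j2^j\alpha_j\Big\|_2^2\lesssim\sqrt\delta\sum_je_j. \tag{11}$$

*Step 3: the error on the heavy segments.* Fix $j$. For $w\in T$, let $\tau_w$ be the first $k\ge0$ with $\mathbb P_k(w\in S_j)\ge\delta$. Doob's maximal inequality gives
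$$\mathbb P(\tau_w\le N)\le\mathbb P(w\in S_j)/\delta .$$

Put $\zeta_{w,r}=\Gamma_rM_j(w)$. Suppose that, at step $k$, the segment of length $2r$ ending at $w$ lies in a heavy segment of $\mathcal J_j$. Then $\tau_w<k$. Moreover, (7) and (9) give $\mathbb E_{k-1}|\zeta_{w,r}|\le\kappa$, and so $\mathbb E_k|\zeta_{w,r}|\le2\kappa$.

We apply Lemma 3.2 on each heavy segment, then Lemma 3.3 with $a=2\kappa$, and finally (7):
$$\begin{aligned}\mathbb E\sum_k\|b_{j,k}\|_H^2&\lesssim\kappa\int_T\int_0^{|w|/2}\mathbb E\big(|\zeta_{w,r}|\mathbf 1_{\{\tau_w\le N\}}\big)\frac{dr}r\,d\lambda(w)\\&\le2\kappa\int_T\mathbb P(\tau_w\le N)\,d\lambda(w)\le\frac{2\kappa}\delta\,s_j .\end{aligned}$$

If $G_{j,k}\ne\emptyset$, then $\mathbb P_{k-1}(\Omega_j)\ge\delta$. At each step this holds for at most $1/\delta$ indices $j$. Therefore
$$\mathbb E\sum_k\Big\|\sum_j2^jb_{j,k}\Big\|_H^2\lesssim\frac\kappa{\delta^2}\sum_je_j=\delta\sum_je_j .$$
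Together with (11), this proves (8). □

## 4. THE SPACE

Fix $2<p<\infty$ and put $m_n=2^{40^n}$ for $n\ge1$, so that $m_{n+1}=m_n^{40}$. For $x\in H$ define
$$\theta_m(x)=\sup\{\langle x,y\rangle:y\in\Sigma_m,\ \|y\|_H\le1\},\qquad q_n=\theta_{m_n},$$
$$\|x\|=\Big(\sum_{n\ge1}2^{-np}q_n(x)^p\Big)^{1/p}. \tag{12}$$
Let $X$ be the completion of $H$ in this norm.

The form of (12) is borrowed from Davis, Figiel, Johnson and Pełczyński [7]. Interpolation with step functions was used by Pisier and Xu [16] to obtain spaces of Rademacher type 2.

By (5), $\theta_1\le\theta_m\le2m\theta_1$ for $m\geq1$. Also $\|x\|\le\|x\|_H$ and $q_n(x)\le2^n\|x\|$. Thus $X$ is separable, and the functions $q_n$ and the functionals $\langle\cdot,y\rangle$, $y\in\Sigma_m$, extend continuously to $X$.

We will use the auxiliary norms given by
$$\tilde q_n(x)^2=q_{n+1}(x)^2+\sum_{j\ge n}m_j^{-1/2}q_{j+2}(x)^2 .$$
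With $\beta_n=4^{-n}q_n(x)^2$, we have
$$4^{-n}\tilde q_n(x)^2\le4\beta_{n+1}+\sum_{i\ge0}4^{i+2}m_{i+1}^{-1/2}\beta_{n+i+2}.$$
So the triangle inequality in $\ell_{p/2}$ gives
$$\big\|\big(4^{-n}\tilde q_n(x)^2\big)_n\big\|_{p/2}\lesssim\|x\|^2. \tag{13}$$

**Lemma 4.1.** There is an absolute constant $c_0$ such that, for every $n$ and every $\xi\colon\Omega\to H$ with $\mathbb E\xi=0$,
$$\mathbb E\,q_n(\xi)^2\le c_0\,\mathbb E\sum_k\tilde q_n(\Delta_k\xi)^2 .$$

P r o o f. Choose $M\colon\Omega\to\Sigma_{m_n}$ with $\|M\|_H=q_n(\xi)$ and $\langle\xi,M\rangle\ge q_n(\xi)^2/2$. Put $\sigma^2=\mathbb E\,q_n(\xi)^2$.

For $j\ge n$, let $y_k^j$ be given by Lemma 3.4 with $m=m_j$, and put $y_k^{n-1}=0$. The differences $z_k^j=y_k^j-y_k^{j-1}$ belong to $\Sigma_{m_{j+1}}$, and $\Delta_kM=\sum_{j\ge n}z_k^j$ in $H$. Since $\mathbb E\sum_k\|\Delta_kM\|_H^2\le\sigma^2$, we have
$$\mathbb E\sum_k\|z_k^n\|_H^2\lesssim\sigma^2,\qquad\mathbb E\sum_k\|z_k^{j+1}\|_H^2\lesssim\sigma^2/m_j\quad(j\ge n).$$

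Further, $\langle\Delta_k\xi,z_k^j\rangle\le q_{j+1}(\Delta_k\xi)\|z_k^j\|_H$. By orthogonality of martingale differences and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac{\sigma^2}2&\le\mathbb E\sum_k\langle\Delta_k\xi,\Delta_kM\rangle\\&\le\Big(\mathbb E\sum_k\tilde q_n(\Delta_k\xi)^2\Big)^{1/2}\Big(\mathbb E\sum_k\Big[\|z_k^n\|_H^2+\sum_{j\ge n}m_j^{1/2}\|z_k^{j+1}\|_H^2\Big]\Big)^{1/2}.\end{aligned}$$
The last factor is $\lesssim\sigma$. □

**Lemma 4.2.** The space $X$ has an equivalent 2-smooth norm.

P r o o f. Following Pisier's renorming method [15], put for $x\in H$
$$\Phi_n(x)=\sup\Big\{\mathbb E\,q_n(x+\xi)^2-2c_0\,\mathbb E\sum_k\tilde q_n(\Delta_k\xi)^2\Big\}.$$
The supremum is over all $N$ and all $\xi\colon\Omega\to H$ of mean zero. By Lemma 4.1, $q_n^2\le\Phi_n\le2q_n^2$. The function $\Phi_n$ is convex, and $\Phi_n(tx)=t^2\Phi_n(x)$ for $t\in\mathbb R$. So $\nu_n=\Phi_n^{1/2}$ is a norm.

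Given competitors $\xi_{\pm1}$ for $x\pm h$, defined on a common $\Omega$, use $\xi(\varepsilon,\omega)=\varepsilon h+\xi_\varepsilon(\omega)$ as a competitor for $x$. This gives
$$\tfrac12\big(\Phi_n(x+h)+\Phi_n(x-h)\big)\le\Phi_n(x)+2c_0\tilde q_n(h)^2. \tag{14}$$

The norm $\nu(x)=\|(2^{-n}\nu_n(x))_n\|_p$ is equivalent to (12). Define sequences $u,v$ by $u_n\pm v_n=2^{-n}\nu_n(x\pm h)$. Then $|v_n|\le2^{-n}\nu_n(h)$, so $\|v\|_p\le\nu(h)$. By (14),
$$u_n^2\le4^{-n}\big(\Phi_n(x)+2c_0\tilde q_n(h)^2\big).$$
Hence (13) gives $\|u\|_p^2\le\nu(x)^2+c_1\nu(h)^2$ with a constant $c_1$.

Finally, in $\ell_p$ with $p\ge2$ we have [2]
$$\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2 .$$
Thus $\nu$ satisfies (3) on $H$, and by density on $X$. □

The next lemma shows that $q_1$ is small somewhere on the unit sphere of each large Euclidean subspace of $X$.

**Lemma 4.3.** Let $j\ge2$ and $N=m_{j-1}^{1/4}$. Suppose that $x_1,\dots,x_N\in X$ satisfy $\|\sum_ia_ix_i\|\le\|a\|_2$ for all $a\in\mathbb R^N$. Then, for independent uniform signs $\varepsilon_i$,
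$$\mathbb E\,q_1\Big(\sum_i\varepsilon_ix_i\Big)\lesssim\sqrt{\log N}.$$

P r o o f. By approximation and rescaling, we may assume that $x_i\in H$. We first approximate each $x=x_i$ by a step function, using an energy increment argument as in [12].

Note that
$$\theta_m(x)^2=\sup_{z\in\Sigma_m}\big(2\langle x,z\rangle-\|z\|_H^2\big).$$
Since $q_{j+1}(x)^2\le4^{j+1}$, there is a nonnegative multiple $m<m_{j+1}$ of $m_j$ with
$$\theta_{m+m_j}(x)^2-\theta_m(x)^2\le4^{j+1}m_j/m_{j+1}\le1/m_j .$$
Choose $z\in\Sigma_m$ with $2\langle x,z\rangle-\|z\|_H^2\ge\max\{0,\theta_m(x)^2-1/m_j\}$. Then $\|z\|_H\le2\theta_m(x)\le2^{j+2}$. For $y\in\Sigma_{m_j}$,
$$2\langle x-z,y\rangle-\|y\|_H^2=\big(2\langle x,z+y\rangle-\|z+y\|_H^2\big)-\big(2\langle x,z\rangle-\|z\|_H^2\big)\le2/m_j .$$

Thus $q_n(x-z)^2\le2/m_j$ for $n\le j$, while $q_n(x-z)\le3\cdot2^n$ for $n>j$. Consequently,
$$\tilde q_1(x-z)^2\lesssim m_j^{-1}+\sum_{n\ge j-1}4^nm_n^{-1/2}\lesssim1/N .$$
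Let $z_i$ correspond in this way to $x_i$. By Lemma 4.1,
$$\mathbb E\,q_1\Big(\sum_i\varepsilon_i(x_i-z_i)\Big)\lesssim1. \tag{15}$$

It remains to estimate $z_\varepsilon=\sum_i\varepsilon_iz_i$. The functions $z_i$ use at most $Nm_{j+1}=N^{6401}$ segments altogether. Let $E$ consist of $o$ and of all points $u\wedge v$, where $u,v$ are endpoints of these segments, possibly equal. Let $\mathcal Y$ be the set of the functions $\mathbf 1_S/\sqrt{\lambda(S)}$, where $S$ has both endpoints in $E$. Then $\log(1+\#\mathcal Y)\lesssim\log N$.

The function $z_\varepsilon$ vanishes off the arcs $(o,v]$, $v\in E$. On each such arc it is constant between consecutive points of $E$. The intersection of any segment with the union of these arcs lies in one arc, and it splits into at most three segments. Each of them either has endpoints in $E$, or lies in a segment with endpoints in $E$ on which $z_\varepsilon$ is constant. Hence
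$$\theta_1(z_\varepsilon)\le3\max_{y\in\mathcal Y}|\langle z_\varepsilon,y\rangle| .$$

For $y\in\mathcal Y$, the hypothesis and the bound $|\langle\cdot,y\rangle|\le2\|\cdot\|$ give $\sum_i\langle x_i,y\rangle^2\le4$. Also $\sum_i\langle x_i-z_i,y\rangle^2\le2N/m_j\le2$. So $\sum_i\langle z_i,y\rangle^2\le12$.

Hoeffding's inequality and a union bound now give $\mathbb E\,\theta_1(z_\varepsilon)\lesssim\sqrt{\log N}$. Since $q_1\le2m_1\theta_1$, this and (15) prove the lemma. □

**Theorem 4.4.** Let $2<p<\infty$. The separable Banach space $X$ defined by (12) has the following properties:

(i) it has an equivalent 2-smooth norm, and so it is reflexive;

(ii) every infinite-dimensional closed subspace of $X$ contains an isomorphic copy of $\ell_p$; in particular, $X$ contains no copy of $\ell_2$;

(iii) every bounded linear operator from $X$ to $X^*$ is compact.

P r o o f.

(i) This is Lemma 4.2.

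(ii) Let $X_0\subset X$ be closed and infinite-dimensional. By Dvoretzky's theorem [1], for every $N$ there are $x_1,\dots,x_N\in X_0$ with
$$\tfrac12\|a\|_2\le\Big\|\sum_ia_ix_i\Big\|\le\|a\|_2,\qquad\forall a\in\mathbb R^N .$$
So Lemma 4.3 yields unit vectors $u_i\in X_0$ with $q_1(u_i)\to0$. Since $q_n\le2m_nq_1$, we have $q_n(u_i)\to0$ for every $n$.

The diagonal map embeds $X$ isometrically into the $\ell_p$-sum of the completions of $(H,2^{-n}q_n)$. The images of $u_i$ are unit vectors which tend to zero in each coordinate. A subsequence is therefore an arbitrarily small summable perturbation of disjointly supported unit vectors, and it spans a copy of $\ell_p$.

(iii) By (i), $X$ has type 2 and $X^*$ has cotype 2. Every operator from a space of type 2 to a space of cotype 2 factors through a Hilbert space (Kwapień's theorem [1, Section 7.4]). It thus suffices to show that each bounded operator $U$ from $X$ to a Hilbert space is compact.

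Suppose that $U$ is not compact. Then there is a weakly null sequence $(x_i)$ with $\nu(x_i)=1$ such that $(Ux_i)$ is equivalent to the unit basis of $\ell_2$.

By (3) and convexity, $\Phi=\nu^2$ is continuously differentiable and
$$\Phi(x+h)\le\Phi(x)+\Phi'(x)h+L\Phi(h).$$
Passing to a subsequence, we may assume that $|\Phi'(x)x_{i+1}|\le2^{-i}\nu(x)$ for $x\in\operatorname{span}\{x_1,\dots,x_i\}$. For such $x$,
$$\Phi(x+ax_{i+1})\le(1+4^{-i})\Phi(x)+(L+1)a^2 .$$
Hence $(x_i)$ has an upper $\ell_2$-estimate. The operator $U$ supplies a lower one. So $(x_i)$ spans $\ell_2$, contrary to (ii). □

**Theorem 4.5.** Let $X$ be the space from Theorem 4.4, and put
$$f(x)=\sup_{v\in V}\big(\langle x,\mathbf 1_{(o,v]}\rangle-|v|\big),$$
where the term with $v=o$ is zero. Then $f$ is continuous and convex. If $x\in X$ and a real function $\psi$ has a second-order Fréchet expansion at $x$, then
$$\liminf_{h\to0}\frac{(\psi-f)(x+h)-(\psi-f)(x)}{\|h\|^2}\le-\frac14. \tag{16}$$
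In particular, $f$ has a second-order Fréchet expansion at no point.

P r o o f. We have $|\langle x,\mathbf 1_S\rangle|\le2\|x\|\sqrt{\lambda(S)}$ for every segment $S$. Hence $0\le f(x)\le\|x\|^2$, and the convex function $f$ is continuous.

Fix $\eta\in(0,1/7)$, and let $t=1/j$ with $j$ large. Choose $v\in V$ with
$$\langle x,\mathbf 1_{(o,v]}\rangle-|v|\ge f(x)-\eta t .$$
Let $S_i=(v,v_i]$, $i\in\mathbb N$, be the edges of length $t$ which leave $v$, and put $h_i=2\cdot\mathbf 1_{S_i}$. Then $0<\|h_i\|^2\le4t$.

The sequence $(h_i)$ is weakly null in $H$, and hence in $X$. Also $\langle x,\mathbf 1_{S_i}\rangle\to0$, since these functionals are uniformly bounded on $X$ and tend to zero on $H$. Using the vertex $v_i$ in the definition of $f$, we get for large $i$
$$f(x+h_i)\ge f(x)-\eta t+\langle x,\mathbf 1_{S_i}\rangle+2t-t\ge f(x)+(1-2\eta)t .$$

Let $x^*$ and $B$ be the terms of the expansion of $\psi$ at $x$. By Theorem 4.4 (iii),
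$$\langle x^*,h_i\rangle+\tfrac12\langle Bh_i,h_i\rangle\to0 .$$
So $\psi(x+h_i)-\psi(x)\le5\eta t$, provided that $t$ is small and $i$ is large. Therefore
$$(\psi-f)(x+h_i)-(\psi-f)(x)\le-(1-7\eta)t\le-\frac{1-7\eta}4\|h_i\|^2 .$$
Letting $t\to0$ and then $\eta\to0$ gives (16). The last assertion follows by taking $\psi=f$. □

## 5. COMPARISON OF THEOREMS

**Remark 5.1.** The proof of Theorem 1.1 (ii) uses two facts about $\ell_p$: operators from $\ell_p$ to its dual are compact, and its norm is twice differentiable away from the origin. Our space shows that the second fact cannot be replaced by 2-smoothness.

In fact, $X$ admits no twice Fréchet differentiable function $b$ with bounded nonempty support, and hence no equivalent twice Fréchet differentiable norm. To see this, extend $b^{-2}-f$ by $+\infty$ where $b=0$. The resulting function is lower semicontinuous and bounded below, and its domain is bounded. On a reflexive space, such a function attains its minimum after adding a suitable $x^*\in X^*$, by Stegall's principle [19]. This contradicts (16) for $\psi=b^{-2}+x^*$.

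**Remark 5.2.** By Theorems 1.1 (ii) and 4.4 (ii), every infinite-dimensional closed subspace of $X$ has an infinite-dimensional subspace in which the Fréchet form of Alexandrov's theorem holds. Nevertheless, it fails in $X$ itself.

We do not know whether, on some 2-smooth space without $\ell_2$, a convex function with no second-order Fréchet expansion can have a Lipschitz derivative. Such a function would be ℓ–stable at every point.

We finish by returning to problem (1).

**Example 5.3.** Let $X$ and $f$ be as in Theorem 4.5. By Theorem 1.1 (i), $f$ has a second-order Gâteaux expansion at each point $x_0$ of a dense set. Fix such a point, with the terms $x^*$ and $B$. By Lemma 2.1, $f$ is ℓ–stable at $x_0$.

Choose unit functionals $x_i^*$ which separate the points of $X$, and put
$$Q(u)=\sum_i2^{-i}\langle x_i^*,u\rangle^2,\qquad\psi(x_0+h)=\langle x^*,h\rangle+\tfrac12\langle Bh,h\rangle+\tfrac12Q(h).$$
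Consider (1) with $Y=Z=\mathbb R$, $C=K=[0,\infty)$, $F=\psi-f$ and $g\equiv-1$.

The function $F$ is ℓ–stable at $x_0$, and $F'(x_0)=0$. By [10, Lemma 3.3], its second-order difference quotients at $x_0$ are Lipschitz in the direction on bounded sets, uniformly for small $t$. Hence
$$D_2F(x_0;u)=\{Q(u)\}\subset(0,\infty),\qquad\forall u\ne0 .$$
So the necessary conditions of [10, Theorem 3.5] hold with the multiplier $(1,0)$, and the second-order inequality is strict in every nonzero direction.

By (16), however, $F$ decreases at a quadratic rate along a sequence tending to $x_0$. No smooth correction removes this decrease: for every twice Fréchet differentiable $\varphi\colon X\to\mathbb R$, the function $F+\varphi$ has no local minimizer anywhere in $X$.
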